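# Compressed Sensing of Sparse MIMO Channels Without Restricted Isometries

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sparse multi-antenna channel can be learned from few training measurements. Bajwa, Sayeed, and Nowak quantified this for the Dantzig selector by invoking restricted isometry theorems. This paper gives short, self-contained proofs of their two narrowband error bounds. The main step compares the sorted entries of a vector with the sorted entries of a random sample of it. For a channel with $D$ nonzero coefficients out of $D_{max}$, we obtain: (i) the antenna domain bound from $O(D\log^3 D_{max})$ measurements, in place of $O(D\log^5 D_{max})$, and (ii) the beamspace bound from $O(\bar D\log(eN_T/\bar D))$ training vectors, where $\bar D$ is the largest sparsity per receive beam and $N_T$ is the number of transmit antennas. The latter is the original requirement whenever $\bar D/N_T$ is bounded away from one, a restriction that the original statement needs. Their wideband bound is false under its printed pilot count, and we prove it under a count with two logarithmic factors.**

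## I. Introduction

A coherent multi-antenna (MIMO) receiver has to learn its channel from training signals. When few propagation paths are present, the cost of training should depend mainly on their number. Bajwa, Sayeed, and Nowak [1] established this for two narrowband schemes [1, Ths. 2 and 3] and stated a wideband extension without proof [1, Th. 4]. Their arguments combine the analysis of the Dantzig selector in [2] with the restricted isometry property (RIP) of sampled Fourier matrices [3] and of random sign matrices [4]. Nearly all of the difficulty lies in these cited results.

It is known that the Dantzig selector needs only a lower bound on the measurement matrix [5]. For sampled Fourier matrices, however, the proofs of that lower bound known to us establish a two-sided estimate. Rudelson and Vershynin [3] use symmetrization, Dudley's inequality, and covering estimates. The simplest proof we know is that of Haviv and Regev [6, Sec. 3], which follows Bourgain [7]. It takes a tuple of approximations at successive scales, uses them jointly to divide the rows into disjoint amplitude bands, counts the resulting truncated functions, and reassembles the energy while tracking exceptional rows. Burstein, Iosevich, and Krause [8] recently obtained a sharper sample count through entropic descent, lacunary rounding, and a second independent sample. They also mention a lighter variant without the second sample [8, Rem. 1.5].

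The proof given here rests on two observations. A random sample contains a fair share of the largest entries of a fixed vector, and the $r$-th largest modulus is 1-Lipschitz in the maximum norm. Together they give one inequality for each rank. Squaring and adding these inequalities gives the lower bound. Different ranks never interact, so no chains, bands, truncations, or exceptional rows arise. We do not obtain the RIP, which the theorems of [1] do not assert. The only concentration result quoted is Hoeffding's.

Several ingredients are borrowed. The approximations come from Maurey's empirical method [9], and the use of coarser approximations for larger entries comes from [6], [7]. The inequality for a single rank is a relative of the margin bounds for voting classifiers [10], [11]. Covering numbers in the maximum norm are also a standard route to sampling inequalities [12]. For sign matrices, we shorten an averaging argument of Oliveira [13] and of Lecué and Mendelson [14]. What we believe to be new is the rank-by-rank proof in Lemma 2.

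Section II fixes the channel model. Section III proves the two narrowband theorems. Section IV corrects and proves the wideband theorem.

## II. Sparse Channel Modeling

### A. Virtual Representation

We use the block-fading model of [1], with $N_T$ transmit antennas, $N_R$ receive antennas, and $L$ resolvable delays. On tone $q$ of $Q\ge L$ tones, the channel matrix is

$$\mathbf H(q)=\sum_{\ell=0}^{L-1}\mathbf A_R\mathbf H_v(\ell)\mathbf A_T^H\,e^{-\mathrm j2\pi q\ell/Q},\tag{1}$$

where $\mathbf A_R$ and $\mathbf A_T$ are unitary discrete Fourier matrices. As in the proofs of [1], this representation is treated as exact. The unknowns are the $D_{max}=N_RN_TL$ entries $H_v(i,k,\ell)$ of the matrices $\mathbf H_v(\ell)$.

### B. Sparsity and Conventions

*Definition 1 (Channel Sparsity):* Let $D_i$ count the nonzero coefficients $H_v(i,k,\ell)$ with receive index $i$. Put $D=\sum_iD_i$ and $\bar D=\max_iD_i$. The channel is then called $D$-sparse.

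The channel is fixed, with $D\ge1$ and $D_{max}\ge2$. The training energy is $\mathcal E$. Noise entries are i.i.d. $\mathcal{CN}(0,1)$ and independent of the training signals. Logarithms are natural, and $^*$ denotes entrywise conjugation. We fix $a\ge0$ and write

$$u=(1+a)\log D_{max},\qquad \rho=D_{max}^{-a}(\pi u)^{-1/2}.$$

The quantity $\rho$ appears in the probability bounds of [1].

## III. Estimating Sparse Narrowband Channels

In this section $L=1$, so that $\mathbf H=\mathbf A_R\mathbf H_v\mathbf A_T^H$.

### A. Tools from Compressed Sensing

Let $\mathrm{DS}(\mathbf\Psi,\mathbf y,\lambda)$ denote any minimizer of $\|\boldsymbol\theta\|_1$ subject to $\|\mathbf\Psi^H(\mathbf y-\mathbf\Psi\boldsymbol\theta)\|_\infty\le\lambda$. A form of the restricted eigenvalue condition of [5] takes the place of the RIP.

*Definition 2 (Lower Bound Property):* A matrix $\mathbf A\in\mathbb C^{m\times p}$ satisfies $\mathrm{LB}(s,\alpha)$ if

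$$\|\mathbf h\|_2^2\le\alpha\|\mathbf A\mathbf h\|_2^2+\frac{\|\mathbf h\|_1^2}{8s}\qquad\text{for all }\mathbf h\in\mathbb C^p.\tag{2}$$

The first lemma is the standard argument of [5].

**Lemma 1 (Dantzig Selector):** Let $\mathbf A$ satisfy $\mathrm{LB}(s,\alpha)$ and have columns of squared norm at most $3/2$, and let $\mathbf\Psi=\sqrt\gamma\,\mathbf A$ with $\gamma>0$. Suppose that $\mathbf y_i=\mathbf\Psi\boldsymbol\theta_i+\mathbf w_i$ for $1\le i\le D_{max}/p$, where $\mathbf w_i\sim\mathcal{CN}(\mathbf 0,\mathbf I)$, $\|\boldsymbol\theta_i\|_0\le s$, and $\sum_i\|\boldsymbol\theta_i\|_0=D$. Put $\lambda=\sqrt{2\gamma u}$ and $\widehat{\boldsymbol\theta}_i=\mathrm{DS}(\mathbf\Psi,\mathbf y_i,\lambda)$. Then, with probability exceeding $1-2\rho$,

$$\sum_i\|\widehat{\boldsymbol\theta}_i-\boldsymbol\theta_i\|_2^2\le128\,\alpha^2uD/\gamma .$$

*Proof:* The vectors $\mathbf\Psi^H\mathbf w_i$ have $D_{max}$ entries in all, each circular Gaussian with variance at most $3\gamma/2$. The probability that some entry has modulus above $\lambda$ is at most
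$$D_{max}e^{-4u/3}=D_{max}^{-a}e^{-u/3}<2\rho,$$
because $e^{2u/3}\ge2eu/3>\pi u/4$.

Otherwise every $\boldsymbol\theta_i$ is feasible. Let $T$ be its support and put $\mathbf h=\widehat{\boldsymbol\theta}_i-\boldsymbol\theta_i$. Minimality gives $\|\mathbf h_{T^c}\|_1\le\|\mathbf h_T\|_1$, so $\|\mathbf h\|_1\le2\sqrt{|T|}\,\|\mathbf h\|_2$. Feasibility gives $\|\mathbf A^H\mathbf A\mathbf h\|_\infty\le2\lambda/\gamma$. By (2),

$$\tfrac12\|\mathbf h\|_2^2\le\alpha\|\mathbf A\mathbf h\|_2^2\le\frac{2\alpha\lambda}{\gamma}\|\mathbf h\|_1\le\frac{4\alpha\lambda}{\gamma}\sqrt{|T|}\,\|\mathbf h\|_2 .$$

Thus $\|\mathbf h\|_2^2\le128\alpha^2u|T|/\gamma$. Now sum over $i$. ∎

To verify (2), we use Maurey's empirical averages. Let $\mathcal V$ consist of the $4p$ vectors $\pm\mathbf e_i,\pm\mathrm j\mathbf e_i$. Its convex hull contains every $\mathbf h$ with $\|\mathbf h\|_1^2=1/2$, since then $\|\mathrm{Re}\,\mathbf h\|_1+\|\mathrm{Im}\,\mathbf h\|_1\le1$. By homogeneity, (2) therefore follows from

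$$\|\mathbf h\|_2^2\le\alpha\|\mathbf A\mathbf h\|_2^2+\frac1{16s}\qquad\text{for all }\mathbf h\in\operatorname{conv}\mathcal V.\tag{3}$$

Each such $\mathbf h$ is the mean of a distribution on $\mathcal V$. We call the average of $k$ independent draws from this distribution a *$k$-term average for $\mathbf h$*. Whatever $\mathbf h$ is, this average lies in the finite set
$$\mathcal Z_k=\{(\mathbf v_1+\dots+\mathbf v_k)/k:\ \mathbf v_1,\dots,\mathbf v_k\in\mathcal V\}.$$

The next lemma is the main step. We write $\mathbf f_{(r)}$ for the $r$-th largest modulus among the entries of $\mathbf f$, and $\mathbf f_\Omega$ for the restriction of $\mathbf f$ to $\Omega$.

**Lemma 2 (Rank Comparison):** Let $b\ge3$ be an integer, and fix nonempty sets $\mathcal G_1,\dots,\mathcal G_N\subset\mathbb C^N$ with $|\mathcal G_k|\le e^{kb}$. Let $\Omega$ be a uniformly random $m$-element subset of $\{1,\dots,N\}$. With probability at least $1-e^{-b}$, every $\mathbf f\in\mathbb C^N$ satisfies

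$$\frac1N\|\mathbf f\|_2^2\le\frac{14}m\|\mathbf f_\Omega\|_2^2+\frac{56\,b}m\sum_{k=0}^Nd_k^2,\tag{4}$$

where $d_0=\|\mathbf f\|_\infty$ and $d_k=\min_{\mathbf g\in\mathcal G_k}\|\mathbf f-\mathbf g\|_\infty$ for $k\ge1$.

*Proof:* For a fixed set $T$ we have the usual Chernoff estimate

$$\mathbb E\,2^{-|T\cap\Omega|}\le\Big(1-\frac{|T|}{2N}\Big)^m\le e^{-m|T|/(2N)}.\tag{5}$$

Indeed, mark each of the $m$ samples by a fair coin. The left side is the probability that no marked sample lies in $T$. Given $r$ marks, this probability is at most $(1-|T|/N)^r$, and averaging over $r$ gives (5).

Put $n=\lceil6bN/m\rceil\le7bN/m$. For $1\le k\le N/n$ and $\mathbf g\in\mathcal G_k$, let $T$ index the $kn$ entries of $\mathbf g$ of largest modulus, with ties broken in advance. By (5) and Markov's inequality, $\mathbb P(|T\cap\Omega|<kb)\le2^{kb}e^{-3kb}$. Hence, except with probability $\sum_{k\ge1}(2/e^2)^{kb}\le e^{-b}$, each of these sets contains at least $kb$ samples. In that case $\mathbf g_{(kn)}\le(\mathbf g_\Omega)_{(kb)}$ for all such $k$ and $\mathbf g$.

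Changing every entry of a vector by at most $d$ changes its $r$-th largest modulus by at most $d$. Taking the $\mathbf g\in\mathcal G_k$ nearest to $\mathbf f$, we obtain

$$\mathbf f_{(kn)}\le(\mathbf f_\Omega)_{(kb)}+2d_k,\qquad1\le k\le N/n.\tag{6}$$

Group the sorted entries of $\mathbf f$ in blocks of length $n$, and those of $\mathbf f_\Omega$ in blocks of length $b$. With sums over $1\le k\le N/n$, this gives

$$\|\mathbf f\|_2^2\le n\Big(d_0^2+\sum_k\mathbf f_{(kn)}^2\Big),\qquad b\sum_k(\mathbf f_\Omega)_{(kb)}^2\le\|\mathbf f_\Omega\|_2^2 .$$

Squaring (6) and summing therefore yields
$$\|\mathbf f\|_2^2\le n\Big(\frac2b\|\mathbf f_\Omega\|_2^2+8\sum_{k=0}^Nd_k^2\Big).$$
Since $n\le7bN/m$, this proves (4). ∎

**Lemma 3 (Sampled Rows):** Let $N\ge2$, and let $\mathbf\Phi\in\mathbb C^{N\times p}$ have entries of modulus at most one and satisfy $\mathbf\Phi^H\mathbf\Phi=N\mathbf I$. Let $b\ge\log(5N)$ be an integer, and let $\mathbf\Phi_\Omega$ consist of a uniformly random set of $m\ge3600\,b^3s$ rows. Then $\mathbf\Phi_\Omega/\sqrt m$ satisfies $\mathrm{LB}(s,14)$ with probability at least $1-e^{-b}$.

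*Proof:* Apply Lemma 2 with $\mathcal G_k=\mathbf\Phi\mathcal Z_k$. Since $p\le N$, these sets have size at most $(4p)^k\le e^{kb}$. Let $\mathbf h\in\operatorname{conv}\mathcal V$ and $\mathbf f=\mathbf\Phi\mathbf h$, so that $d_0\le1$.

Hoeffding's inequality [15] states that an average of $k$ independent variables in $[-1,1]$ differs from its mean by more than $t$ with probability at most $2e^{-kt^2/2}$. Apply it with $t^2=2b/k$ to the $2N$ real and imaginary parts of $\mathbf\Phi\mathbf z$, where $\mathbf z$ is a $k$-term average for $\mathbf h$. As $4Ne^{-b}<1$, some outcome has all deviations at most $t$. Thus $d_k^2\le4b/k$, and
$$\sum_{k=0}^Nd_k^2\le1+4b(1+\log N)\le4b^2.$$
Now (4) gives $\|\mathbf h\|_2^2\le\frac{14}m\|\mathbf\Phi_\Omega\mathbf h\|_2^2+224b^3/m$, which implies (3). ∎

### B. First Scheme: Processing in the Antenna Domain

The scheme called NBE-AP in [1] is as follows.

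*Training:* Choose a uniformly random set $\mathcal S_{tr}$ of $N_{tr}$ positions in $\mathbf H$, and let $M_{tr}$ be the number of columns that it meets. Let $\mathbf U_{tr}$ consist of the corresponding rows of $\mathbf U=\mathbf A_T^*\otimes\mathbf A_R$. The receiver observes
$$\mathbf x_{tr}=\mathbf\Psi\operatorname{vec}(\mathbf H_v)+\mathbf w,\qquad\mathbf\Psi=\sqrt{\mathcal E/M_{tr}}\,\mathbf U_{tr}.$$

*Reconstruction:* With $\gamma=\mathcal EN_{tr}/(D_{max}M_{tr})$, set $\operatorname{vec}(\widehat{\mathbf H}_v)=\mathrm{DS}(\mathbf\Psi,\mathbf x_{tr},\sqrt{2\gamma u})$ and $\widehat{\mathbf H}=\mathbf A_R\widehat{\mathbf H}_v\mathbf A_T^H$.

**Theorem 1 (NBE-AP Error):** Let $b\ge\log(5D_{max})$ be an integer, and suppose that $N_{tr}\ge3600\,b^3D$. Then, with probability exceeding $1-2\rho-e^{-b}$,

$$\|\widehat{\mathbf H}-\mathbf H\|_F^2\le25088\,(1+a)\log D_{max}\cdot\frac{N_TD}{\mathcal E}\cdot\frac{N_RM_{tr}}{N_{tr}} .$$

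*Proof:* Lemma 3 applies to $\mathbf\Phi=\sqrt{D_{max}}\,\mathbf U$ with $N=p=D_{max}$ and $s=D$. Hence $\mathbf A=\sqrt{D_{max}/N_{tr}}\,\mathbf U_{tr}$ satisfies $\mathrm{LB}(D,14)$ with probability at least $1-e^{-b}$. Its columns have unit norm, and $\mathbf\Psi=\sqrt\gamma\,\mathbf A$. Condition on $\mathcal S_{tr}$, which fixes $\gamma$, and apply Lemma 1. The unitary factors $\mathbf A_R$ and $\mathbf A_T^H$ preserve the error. ∎

*Remark 1:* Theorem 1 contains [1, Th. 2]. Take $b=\lceil\log(5D_{max})\rceil\le5\log D_{max}$. The original hypothesis $N_{tr}\ge c_2D\log^5D_{max}$ then implies ours with $c_2=10^6$, and the failure probability is below $2\max\{2\rho,D_{max}^{-1}\}$. A constant multiple of $b$ gives any other fixed power of $D_{max}^{-1}$. No constants have been optimized.

### C. Second Scheme: Processing in the Beamspace

The scheme called NBE-BP in [1] estimates each receive beam separately.

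*Training:* Let $\mathbf B$ be an $M_{tr}\times N_T$ matrix of independent uniform signs, and transmit the rows of $\mathbf S=\mathbf B/\sqrt{N_T}$. The receiver observes $\mathbf X=\sqrt{\mathcal E/M_{tr}}\,\mathbf S\mathbf H^T+\mathbf W$.

*Reconstruction:* Put $\gamma=\mathcal E/N_T$ and $\mathbf\Psi=\sqrt{\mathcal E/M_{tr}}\,\mathbf S\mathbf A_T^*$, and let $\mathbf y_i$ be column $i$ of $\mathbf X\mathbf A_R^*$. Row $i$ of $\widehat{\mathbf H}_v$ is the transpose of $\mathrm{DS}(\mathbf\Psi,\mathbf y_i,\sqrt{2\gamma u})$, and $\widehat{\mathbf H}=\mathbf A_R\widehat{\mathbf H}_v\mathbf A_T^H$.

**Theorem 2 (NBE-BP Error):** Suppose that $M_{tr}\ge4608\,\bar D\log(eN_T/\bar D)$. Then, with probability exceeding $1-4\max\{\rho,e^{-M_{tr}/48}\}$,

$$\|\widehat{\mathbf H}-\mathbf H\|_F^2\le512\,(1+a)\log D_{max}\cdot\frac{N_TD}{\mathcal E}.$$

*Proof:* Write $m=M_{tr}$, $p=N_T$, $s=\bar D$, and $\mathbf A=\mathbf B\mathbf A_T^*/\sqrt m$, so that $\mathbf\Psi=\sqrt\gamma\,\mathbf A$.

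For a fixed unit vector $\mathbf z$, the entries of $\sqrt m\,\mathbf A\mathbf z$ are independent copies of a signed sum $\xi=\sum_i\epsilon_ic_i$ with $\|\mathbf c\|_2=1$. We compare $\xi$ with a real standard Gaussian, as in [16]. In the expansion of $\mathbb E|\xi|^{2r}$, only terms whose indices can be paired survive, and each pairing contributes at most one in total modulus. Thus $\mathbb E|\xi|^{2r}\le(2r-1)!!$, while $\mathbb E|\xi|^2=1$. Consequently,
$$\mathbb E\,e^{|\xi|^2/6}\le\sqrt{3/2},\qquad\mathbb E\,e^{-|\xi|^2/6}\le1-\tfrac16+\tfrac3{72}=\tfrac78 .$$
Both $\sqrt{3/2}\,e^{-1/4}$ and $\frac78e^{1/12}$ are below $e^{-1/24}$. By Markov's inequality, each fixed $\mathbf z$ therefore satisfies

$$\tfrac12\|\mathbf z\|_2^2\le\|\mathbf A\mathbf z\|_2^2\le\tfrac32\|\mathbf z\|_2^2\tag{7}$$

with probability at least $1-2e^{-m/24}$.

Take $k=48s$. Counting multisets gives
$$|\mathcal Z_k|\le\binom{4p+k}k\le\big(e(1+4p/k)\big)^k\le(ep/s)^{2k}\le e^{m/48}.$$
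So (7) holds on all of $\mathcal Z_k$ with probability at least $1-2e^{-m/48}$. Fix such an $\mathbf A$. Since $\mathcal V\subset\mathcal Z_k$, its columns have squared norm at most $3/2$. If $\mathbf z$ is a $k$-term average for $\mathbf h\in\operatorname{conv}\mathcal V$, then Jensen's inequality, (7), and the formula for the variance of an average give

$$\|\mathbf h\|_2^2\le\mathbb E\|\mathbf z\|_2^2\le2\,\mathbb E\|\mathbf A\mathbf z\|_2^2\le2\|\mathbf A\mathbf h\|_2^2+\frac3k .\tag{8}$$

This is (3) with $\alpha=2$. Finally, $\mathbf X\mathbf A_R^*=\mathbf\Psi\mathbf H_v^T+\mathbf W\mathbf A_R^*$, and the rotated noise is still i.i.d. $\mathcal{CN}(0,1)$. Lemma 1 gives the error bound, with total failure probability below $2\rho+2e^{-m/48}$. ∎

The averaging in (8) is that of [13], [14]. Those papers first prove a lower bound on all sparse vectors. Only the finite set $\mathcal Z_k$ enters (8), so that step can be omitted.

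*Remark 2:* The hypothesis of [1, Th. 3] is printed as $M_{tr}\ge c_6\bar D\log(N_T/\bar D)$. If $\bar D\le(1-\delta)N_T$, it implies ours with $c_6=4608(1+1/\delta)$. Some such restriction, or the customary factor $e$, is necessary. At $\bar D=N_T$ the printed hypothesis allows $M_{tr}=N_T/2$. For a row of $\mathbf H_v$ drawn from $\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$, the component in $\ker\mathbf\Psi$ is independent of the data given $\mathbf\Psi$. The error bound then fails with probability tending to one as $\sigma\to\infty$, and hence also for suitable fixed channels.

## IV. Estimating Sparse Wideband Channels

Now let $L\ge2$ in (1). The scheme called WBE-BP in [1] places pilots on the tones of $N_T$ multicarrier symbols.

*Training:* Choose a uniformly random set $\mathcal P_{tr}$ of $M_{tr}$ pairs $(n,q)\in\{1,\dots,N_T\}\times\{0,\dots,Q-1\}$. For each pair, the receiver observes $\mathbf x(n,q)=\sqrt{\mathcal E/M_{tr}}\,\mathbf H(q)\mathbf e_n+\mathbf w(n,q)$.

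*Reconstruction:* Let $\mathbf\Phi$ be the $N_TQ\times N_TL$ matrix with entries
$$\Phi_{(n,q),(k,\ell)}=\sqrt{N_T}\,A_T^*(n,k)\,e^{-\mathrm j2\pi q\ell/Q}.$$
Put $\gamma=\mathcal E/N_T$ and $\mathbf\Psi=\sqrt{\gamma/M_{tr}}\,\mathbf\Phi_{\mathcal P_{tr}}$. Let $\mathbf y_i$ collect the $i$-th entries of the vectors $\mathbf A_R^H\mathbf x(n,q)$. The estimate of $H_v(i,\cdot,\cdot)$ is $\mathrm{DS}(\mathbf\Psi,\mathbf y_i,\sqrt{2\gamma u})$.

The display in [1, Th. 4] has an expectation sign inside a high-probability assertion. We read it, like the narrowband theorems, as a bound on the realized error.

**Theorem 3 (WBE-BP Error):** Suppose that $M_{tr}\ge3600\,\bar D\lceil\log(5N_TQ)\rceil^3$. Then, with probability exceeding $1-2\max\{2\rho,(N_TL)^{-1}\}$,

$$\sum_{i,k,\ell}|\widehat H_v(i,k,\ell)-H_v(i,k,\ell)|^2\le25088\,(1+a)\log D_{max}\cdot\frac{N_TD}{\mathcal E}.$$

*Proof:* The entries of $\mathbf\Phi$ have modulus one, and $\mathbf\Phi^H\mathbf\Phi=N_TQ\,\mathbf I$ because $L\le Q$. By (1), $\mathbf y_i$ equals $\mathbf\Psi$ applied to $H_v(i,\cdot,\cdot)$, plus standard complex Gaussian noise. Apply Lemma 3 with $N=N_TQ$, $s=\bar D$, and $b=\lceil\log(5N)\rceil$. Then apply Lemma 1. ∎

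*Remark 3 (The Printed Pilot Count):* In [1], the hypothesis is $M_{tr}\ge c_9\bar D\log(N_TQ/\bar D)$. Theorem 3 asks for more, and the printed statement is false for every $c_9$. This follows from the classical Dirac comb example; see [17] and [18, Sec. III-C].

Fix an even $K$, as large as desired, with $c_9\log K\le K/2$. Take $N_T=N_R=1$, $Q=L=KD$, and $M_{tr}=Q/2$, so that the printed hypothesis holds. Let the taps equal $\beta$ at the multiples of $K$ and vanish elsewhere. The frequency response is then supported on $K$ tones. As $D\to\infty$, the pilots miss all of them with probability tending to $2^{-K}$. On that event the data do not depend on $\beta$. For large $D$ and then large $\beta$, the error bound thus fails with probability at least $2^{-K-1}$, whereas the asserted failure probability tends to zero.

*Remark 4 (Removing One Logarithm):* Theorem 3 also holds when $M_{tr}\ge C\bar D\log(N_TQ)\log(N_TL)$, for an absolute constant $C$. This refinement is not needed above. It comes from applying Lemma 2 to the approximations produced by entropic descent, an idea taken from [8].

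In the setting of Lemma 3, let $\mathbf h$ be the mean of a distribution $\mu$ on $\mathcal V$. Let $\mu_0$ be uniform on $\mathcal V$, and let $\mathbf z_k$ be the mean of $\mu_k$, so that $\mathbf z_0=\mathbf 0$. Among the $4N$ functionals $\pm\mathrm{Re}(\mathbf\Phi\,\cdot)_t$ and $\pm\mathrm{Im}(\mathbf\Phi\,\cdot)_t$, choose $\phi_k$ to maximize $\phi_k(\mathbf h-\mathbf z_k)$. Round this maximum, which lies in $[0,2]$, down to a multiple $\eta_k$ of $1/N$, and set $\mu_{k+1}\propto\mu_ke^{\eta_k\phi_k}$.

Hoeffding's lemma [15] states that $\log\mathbb Ee^{\eta Y}\le\eta\,\mathbb EY+\eta^2/2$ for $Y\in[-1,1]$. The relative entropies therefore satisfy
$$\mathrm{KL}(\mu\|\mu_k)-\mathrm{KL}(\mu\|\mu_{k+1})\ge\eta_k\phi_k(\mathbf h-\mathbf z_k)-\eta_k^2/2\ge\eta_k^2/2,$$
so $\sum_k\eta_k^2\le2\log(4p)$. Each step has at most $4N(2N+1)\le10N^2$ possible choices $(\phi_k,\eta_k)$. Lemma 2 thus applies with $b=\lceil\log(10N^2)\rceil$ and with $\mathcal G_k$ the set of all possible vectors $\mathbf\Phi\mathbf z_k$. Since $d_k^2\le2(\eta_k+1/N)^2$, we have $\sum_{k=0}^Nd_k^2\le8\log(4p)+3$. Hence (3) holds with $\alpha=14$, with probability at least $1-e^{-b}$, whenever
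$$m\ge896\,b\,\big(8\log(4p)+3\big)\,s.$$
Using this in place of Lemma 3 proves the refinement.
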